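# How Much Does the Placement of Errors Matter in Robust PCA? Exact Thresholds from Local Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Component Pursuit (PCP) has been observed to tolerate more errors when they avoid entries of large local coherence. We determine the size of this effect. Let an $n\times n$ matrix of rank $r$ have random singular vectors, with $r$ and $n/r$ at least polylogarithmic. Let each entry suffer a random-sign error with a probability that is a function of its local coherence. For every such function that leaves a negligible background of clean entries, we find the exact recovery threshold. The required fraction of clean entries is $\sqrt{\pi r/n}$ for the best function, $\sqrt{3\pi r/n}$ for a constant one, and $(32r/(\pi n))^{1/4}$ for the worst. No placement chosen from the low-rank matrix improves on the first value. Thus good placement saves exactly a factor $\sqrt3$, while bad placement costs a power of $n/r$. The necessity of our condition extends to deterministic matrices and arbitrary corruption probabilities.

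## 1 Introduction

In robust PCA one observes an $n\times n$ matrix $M=L+S$, where $L$ has rank $r$ and $S$ holds errors at unknown locations. The standard convex method [1, 2] is

$$\text{PCP:}\qquad \min_{L',S'}\ \|L'\|_*+\lambda\|S'\|_1\quad\text{subject to}\quad L'+S'=M. \tag{1}$$

Write the SVD of $L$ as $U\Sigma V^*$. Zhang, Zhou and Liang [3] attached to each entry the *local coherence* parameters

$$\mu_{0ij}=\frac{n}{2r}\left(\|U^*e_i\|^2+\|V^*e_j\|^2\right),\qquad \mu_{1ij}=\frac{n^2}{r}[UV^*]_{ij}^2. \tag{2}$$

Both average to one over the matrix. Suppose that entry $(i,j)$ independently receives a random-sign error with probability $\rho_{ij}$. Their main theorem guarantees recovery when, for all $i,j$,

$$1-\rho_{ij}\ge\max\left\{C_0\sqrt{\max\{\mu_{0ij},\mu_{1ij}\}\,r/n}\,\log n,\ n^{-3}\right\}. \tag{3}$$

They inferred, and saw in experiments, that PCP corrects more errors when these are steered away from coherent entries.

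A sufficient condition cannot measure this effect. For a generic matrix most local coherences are of order one, so any gain is hidden in the factor $C_0\log n$. We therefore ask: *how many clean entries does PCP need when errors are placed as favorably as possible, and how many when they follow local coherence in the least favorable way?*

**Our Contribution.** We answer both questions, with exact constants, for matrices with random singular vectors.

- We find the sharp threshold when $\rho_{ij}$ is a function of $\mu_{1ij}$. The function need not be continuous or monotone. The $n^2$ conditions in (3) are replaced by a one-parameter family of averages.
- We show that the best placement saves a factor $\sqrt3$ over uniform placement. The worst function raises the required clean fraction from order $(r/n)^{1/2}$ to order $(r/n)^{1/4}$.
- We show that the averaged condition is necessary for every matrix with vanishing leverage scores, for any placement of dense errors and any $\lambda$.

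Our proof does not use the golfing scheme. Its certificate is a nonlinear entrywise function of two matrices, chosen by solving a two-dimensional allocation problem. The main work is to control this certificate when the clean set depends discontinuously on $U$ and $V$.

**Related Work.** Ganesh et al. [4] showed that PCP corrects any fixed fraction of random-sign errors. Chen et al. [5] allowed $(1-\rho)^2\ge C\mu r\log^6n/n$, where $\mu$ is the global coherence, and (3) sharpens and localizes this. Leverage-based sampling is studied in [6] and, with corruptions, in [7]. These guarantees have unspecified constants and logarithmic factors.

Sharp thresholds are known when the sparse component is first rotated by a random orthogonal map of $\mathbb R^{n^2}$ [8, 9]. The low-rank limit of those formulas is $6r/n=(2/\pi)(1-\rho)^2$, so our constant for *uniform* placement is the one they predict. The rotation destroys the relation between error locations and $L$, which is our subject. We credit the proof techniques where they are used.

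## 2 Main Result

### 2.1 Problem Statement

Given $L$, each entry belongs to the clean set $\Gamma$ independently with probability $p_{ij}=1-\rho_{ij}$. We write $\mathbf p=[p_{ij}]$. The signs of the errors are $\operatorname{sgn}(S)=\Xi-\mathcal P_\Gamma\Xi$, where $\mathcal P_\Gamma$ keeps the entries in $\Gamma$, and $\Xi$ is a matrix of independent uniform signs, independent of $(L,\Gamma)$. The magnitudes are arbitrary. This is the random sign model of [3].

PCP *succeeds* if $(L,S)$ is the unique minimizer of (1), and *fails* if $(L,S)$ is not a minimizer. We write

$$\nu=\sqrt{r/n},\qquad \ell=\log n,\qquad q=\nu/\ell,\qquad \lambda=\frac1{\tau\sqrt n}.$$

In the *random orthogonal model*, $U$ and $V$ are independent and uniform among $n\times r$ matrices with orthonormal columns, and the positive singular values are arbitrary. In this model we always assume

$$\ell^{30}\le r\le n/\ell^{30}. \tag{4}$$

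Here every $\mu_{0ij}$ is $1+o(1)$, so it is $\mu_{1ij}$ that distinguishes the entries.

A *profile* is a measurable function $p:[0,\infty)\to[q,1]$. It places errors by the rule $p_{ij}=p(\sqrt{\mu_{1ij}})$. The floor $q$ is of smaller order than every threshold below, and is smaller than what (3) demands by a factor of order $\ell^2$. Throughout, $g$ and $h$ are independent standard normal variables. We put

$$\bar p=\mathbb E\,p(|g|),\qquad m_p=\mathbb E\,|g|\,p(|g|).$$

The number $\bar p$ is the asymptotic fraction of clean entries.

We fix $\epsilon\in(0,1)$. All other parameters, including the profile, may depend on $n$. Constants $C,c$ depend at most on $\epsilon$. "With high probability" means with probability tending to one. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\circ$ for the entrywise product.

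### 2.2 Main Theorems

For $\theta\in[0,\pi/2]$ and $a,b\ge0$, define

$$w_\theta(a,b)=\mathbb E\max\{\sqrt a\,|h|\sin\theta,\ \sqrt b\cos\theta\}=\mathbb E\left|\sqrt a\,h\sin\theta+\sqrt b\cos\theta\right|.$$

The two expressions agree because $h$ is symmetric. This is a weighted form of the maximum in (3). Set

$$\Psi_\tau(L,\mathbf p)=\min_\theta\frac{n^{-2}\sum_{ij}p_{ij}\,w_\theta(\mu_{0ij},\mu_{1ij})}{\tau\cos\theta+\sqrt2\sin\theta},\qquad
\psi_\tau(p)=\min_\theta\frac{\mathbb E\,p(|g|)\,w_\theta(1,g^2)}{\tau\cos\theta+\sqrt2\sin\theta}. \tag{5}$$

**Theorem 1.** *Let $L$ follow the random orthogonal model, let errors be placed by a profile $p$, and let $2+\epsilon\le\tau\le\ell$. With high probability:*

*(a) if $\psi_\tau(p)\ge(1+\epsilon)\sqrt{r/n}$, PCP succeeds;*

*(b) if $\psi_\tau(p)\le(1-\epsilon)\sqrt{r/n}$, PCP fails;*

*(c) if $\psi_2(p)\le(1-\epsilon)\sqrt{r/n}$, PCP fails simultaneously for all $\lambda>0$.*

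For $\tau\ge2$ we have $\psi_\tau\ge(2/\tau)\psi_2$. Hence optimally tuned PCP has the threshold $\psi_2(p)=\sqrt{r/n}$, and $\lambda$ slightly below $1/(2\sqrt n)$ is nearly optimal for every profile. The range of $\tau$ also covers the values of $\lambda$ used in Theorem 1 and the experiments of [3].

The form of (5) reflects two demands on the dual variables of the clean entries. They must produce $UV^*/\lambda$, whose entries have size $\tau\nu$. They must also cancel the projection of the error signs onto the tangent space at $L$, whose entries have size $\sqrt2\nu$. Large $\mu_{1ij}$ helps only with the first task.

Necessity does not require $L$ to be random.

**Theorem 2.** *Let $L\ne0$ and $\mathbf p\in[0,1]^{n\times n}$ be deterministic, with $\max_{ij}\mu_{0ij}\,r/n\to0$ and $n^{-2}\sum_{ij}p_{ij}\to0$. With high probability:*

*(a) PCP fails for all $\tau\le2-\epsilon$;*

*(b) if $\tau_0\ge1$ and $\Psi_{\tau_0}(L,\mathbf p)\le(1-\epsilon)\sqrt{r/n}$, PCP fails for all $\tau\ge\tau_0$;*

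*(c) if $\Psi_2(L,\mathbf p)\le(1-\epsilon)\sqrt{r/n}$, PCP fails for all $\lambda>0$.*

We will use the bounds

$$\max\left\{\frac{\tau}{m_p},\frac{\sqrt\pi}{\bar p}\right\}\le\frac1{\psi_\tau(p)}\le\frac\tau{m_p}+\frac{\sqrt\pi}{\bar p},\qquad m_p\ge\sqrt{\pi/8}\ \bar p^{\,2}. \tag{6}$$

The first two hold because the numerator of $\psi_\tau$ is at least $\max\{m_p\cos\theta,\sqrt{2/\pi}\,\bar p\sin\theta\}$, with equality at both endpoints. For the last, $m_p$ is the first moment of a measure on $[0,\infty)$ with mass $\bar p$ and density at most $\sqrt{2/\pi}$. This moment is smallest when the mass is packed against zero.

### 2.3 Implication on Error Placement

**Theorem 3.** *In the random orthogonal model, each of the following holds with high probability. Success refers to $\tau=2+\epsilon/4$, and failure to all $\lambda>0$.*

*(a) **Best placement.** PCP succeeds for some profile with $\bar p=(1+\epsilon)\sqrt{\pi r/n}$. It fails for any rule that chooses $\mathbf p\in[0,1]^{n\times n}$ from $L$ with $n^{-2}\sum p_{ij}\le(1-\epsilon)\sqrt{\pi r/n}$.*

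*(b) **Uniform placement.** For a constant profile, PCP succeeds if $\bar p\ge(1+\epsilon)\sqrt{3\pi r/n}$ and fails if $\bar p\le(1-\epsilon)\sqrt{3\pi r/n}$.*

*(c) **Worst profile.** Let $p_*=(32r/(\pi n))^{1/4}$. PCP succeeds for any profile with $\bar p\ge(1+\epsilon)p_*$. It fails for some profile with $\bar p\ge(1-\epsilon)p_*$.*

The best profile protects the most coherent entries, and the worst protects the least coherent ones. In both, all but a vanishing fraction of the entries have clean probability $q$, far below the uniform threshold. The lower bound in (a) includes deterministic clean sets chosen with full knowledge of $L$. In (c), some restriction on placements is needed, since otherwise one could corrupt an entire row.

For any fixed $\tau>2$, the same calculation shows that the best placement gains a factor $\sqrt{1+\tau^2/2}$. Choosing $\lambda$ too small therefore exaggerates the benefit of placement.

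### 2.4 Implication on Graph Clustering

Structured matrices can gain more. Let $L$ consist of $r$ equal diagonal blocks of ones, with $r=o(\sqrt n/\ell)$. Then $\mu_{0ij}=1$, while $\mu_{1ij}$ equals $r$ inside the blocks and $0$ outside.

Taking $\theta=0$ in Theorem 2(c) shows that uniform placement needs a clean fraction of at least $(2-o(1))r/\sqrt n$. By (3), a suitable placement needs only $O(\ell\sqrt{r/n})$. The gain is thus at least $c\sqrt r/\ell$. This agrees with the experiments of [3], where cluster matrices show the largest gap.

## 3 Proof of Theorem 1

We prove part (a) here. Parts (b) and (c) are deduced from Theorem 2 in Appendix A.

We may assume that $\bar p\le2\ell^{-6}$. Otherwise, replace $p$ by $p'=\max\{q,\ell^{-6}p/\bar p\}\le p$. Its mean lies in $[\ell^{-6},2\ell^{-6}]$, so (4) and (6) give $\psi_\tau(p')\ge c\ell^{-13}\ge2\nu$. Setting entries of $S$ to zero preserves success [1, Theorem 2.2], so success for $p'$ implies success for $p$.

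Let $T=\{UX^*+YV^*\}$, with orthogonal projection $\mathcal P_TX=UU^*X+XVV^*-UU^*XVV^*$. Define

$$\|H\|_\diamond=\sqrt n\,\|\mathcal P_{T^\perp}H\|_*+q\|H\|_1,\qquad \mathcal N(X)=\frac{\|X\|}{\sqrt n}+\frac{\|\mathcal P_TX\|_\infty}{q}.$$

Since $\langle X,H\rangle=\langle X,\mathcal P_{T^\perp}H\rangle+\langle\mathcal P_TX,H\rangle$, we have

$$|\langle X,H\rangle|\le\mathcal N(X)\,\|H\|_\diamond. \tag{7}$$

Let $A,B$ be $n\times r$ standard Gaussian matrices, independent of each other and of everything else. Denote the rows of $\sqrt nU,\sqrt nV,A,B$ by $x_i,y_j,a_i,b_j$. Put $\xi_i=(x_i,a_i)$ and

$$\zeta_{ij}=(g_{ij},h_{ij})=\left(\frac{\langle x_i,y_j\rangle}{\sqrt r},\ \frac{\langle x_i,b_j\rangle+\langle a_i,y_j\rangle}{\sqrt{2r}}\right).$$

Then $g_{ij}^2=\mu_{1ij}$, and the law of this array is invariant under transposition. Let $R=10\sqrt\ell$ and $\mathcal B=[-R,R]^2$. Let $\eta=C_1\sqrt{\ell/r}$ for a large constant $C_1$.

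We apply tail bounds with failure probability $O(n^{-20})$ and intersect at most $O(n^4)$ of the resulting events. We say that an event holds *typically* if it contains such an intersection.

### 3.1 Key Properties

The following lemmas are proved in Appendix C. For $I\subset[n]$, let $\mathcal F_I$ be the $\sigma$-field generated by $V$, $B$ and $(\xi_k)_{k\in I}$.

**Lemma 1.** *Let $|I|\le\lceil n/2\rceil$ and $i\notin I$. There is an $\mathcal F_I$-measurable centered Gaussian law $Q_I$ on $\mathbb R^{2r}$, whose covariance has norm at most $3$, with these properties.*

*(a) Given $\mathcal F_I$, the law of $\xi_i$ is symmetric and has density at most $1+C\nu^2$ with respect to $Q_I$.*

*(b) For an $\mathcal F_I$-measurable vector $z$, typically $|\langle x_i,z\rangle|\le C\sqrt\ell\,\|z\|$.*

*(c) Typically $I$ is **regular**, meaning that when $\xi_i\sim Q_I$,*
$$\|\operatorname{Cov}(\zeta_{ij},\zeta_{ik})-\delta_{jk}\mathrm{Id}\|\le\eta\quad\text{for all }j,k.$$

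*Moreover, typically all $\mu_{0ij}=1+O(\eta)$, all $\zeta_{ij}\in\mathcal B$, and all off-diagonal entries of $UU^*$ and $VV^*$ are $O(\sqrt{r\ell}/n)$.*

**Lemma 2.** *Let $f:\mathbb R^2\to[0,1]$ be measurable and vanish outside $\mathcal B$. Typically, every row and column sum of $[f(\zeta_{ij})]$ is at most $(1+o(1))\,n\,\mathbb Ef(g,h)+C\sqrt{n\ell}$.*

**Lemma 3.** *Let $\kappa=\kappa_1+\kappa_2$, where both terms are measurable and vanish outside $\mathcal B$. Suppose that $\kappa_1$ is odd in $g$ and even in $h$, that $\kappa_2$ is even in $g$ and odd in $h$, and that*

$$|\kappa|\le2,\qquad\mathbb E\kappa^2\le5\ell^{-6},\qquad\mathbb E\,g\kappa=\mathbb E\,h\kappa=0,\qquad\mathbb E|g\kappa_1|+\mathbb E|h\kappa_2|\le3\ell\nu.$$

*Then $N=[\kappa(\zeta_{ij})]$ typically satisfies $\mathcal N(N)\le C\ell^{-1/2}$.*

**Lemma 4.** *If $\bar p\le2\ell^{-6}$, then both $\mathcal N(\mathcal P_\Gamma\Xi)$ and $\sup_{\|H\|_\diamond\le1}(\|\mathbf p\circ H\|_1-\|\mathcal P_\Gamma H\|_1)$ tend to zero in probability.*

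**Lemma 5.** *Let $\mathcal P$ be an orthogonal projection on $\mathbb R^d$ with diagonal entries at most $\sigma^2$. Let $f$ be convex, with $|f(x)-f(y)|\le\|\mathcal P(x-y)\|_\infty$. For a uniform sign vector $\Xi$, a standard Gaussian vector $G$, and $\omega>1$,*

$$\mathbb Ef(\Xi)\le\mathbb Ef(\omega G)+C_\omega\sigma^2\log(2d).$$

### 3.2 Dual Certificate Condition

Let $\omega=1+\epsilon/4$ and define the nonnegative convex function

$$\Phi(X)=\sup_{\|H\|_\diamond\le1}\left\{\langle\tau\sqrt n\,UV^*+\mathcal P_TX,H\rangle-\omega^{-1}\|\mathbf p\circ H\|_1\right\}.$$

It depends on $L$ but not on $\Gamma$. By (7), any matrix $Z$ with $|Z_{ij}|\le p_{ij}/\omega$ certifies that

$$\Phi(X)\le\mathcal N\left(Z-\tau\sqrt n\,UV^*-\mathcal P_TX\right). \tag{8}$$

**Proposition 1.** *If $\Phi(\Xi)\to0$ in probability, then PCP succeeds with high probability.*

*Proof.* Let $\Delta(H)$ be the objective at $(L-H,S+H)$ minus the objective at $(L,S)$. The subgradient inequalities for the two norms give

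$$\Delta(H)/\lambda\ge-\tau\sqrt n\langle UV^*,H\rangle+\tau\sqrt n\|\mathcal P_{T^\perp}H\|_*+\langle\Xi-\mathcal P_\Gamma\Xi,H\rangle+\|\mathcal P_\Gamma H\|_1.$$

Split $\Xi$ along $T$ and $T^\perp$. By the definition of $\Phi$, (7) and Lemma 4, uniformly in $H$,

$$\Delta(H)/\lambda\ge(\tau\sqrt n-\|\Xi\|)\|\mathcal P_{T^\perp}H\|_*+(1-\omega^{-1})\|\mathbf p\circ H\|_1-(\Phi(-\Xi)+o_P(1))\|H\|_\diamond.$$

We have $\|\Xi\|/\sqrt n\to2$ in probability [10]. Also $p_{ij}\ge q$, and $\Phi(-\Xi)$ has the law of $\Phi(\Xi)$. Hence $\Delta(H)/\lambda\ge(c-o_P(1))\|H\|_\diamond$, which with high probability is positive for all $H\ne0$. ∎

### 3.3 Dual Certificate Construction

We first pass to Gaussian noise. Condition on $L$ with all $\mu_{0ij}\le2$, so that the diagonal entries of $\mathcal P_T$ are at most $4\nu^2$. Lemma 5, applied to $q\Phi$, gives

$$\mathbb E\Phi(\Xi)\le\mathbb E\Phi(\omega G)+C\nu\ell^2.$$

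The matrix $W=UB^*+AV^*\in T$ has the law of $\mathcal P_TG+UG'V^*$, where $G'$ is an independent $r\times r$ standard Gaussian matrix. Jensen's inequality therefore yields

$$\mathbb E[\Phi(\Xi)\mid L]\le\mathbb E[\Phi(\omega W)\mid L]+C\nu\ell^2. \tag{9}$$

Put $\alpha=\tau\nu$ and $\beta=\sqrt2\,\omega\nu$. The matrix $\tau\sqrt nUV^*+\omega W$ has entries $\alpha g_{ij}+\beta h_{ij}$.

We next divide the clean entries between the two tasks. Let $\mathcal K\subset\mathbb R^2$ consist of the points

$$\left(\mathbb E[\mathbf 1_{\mathcal B}\,p(|g|)\,u_1|g|],\ \mathbb E[\mathbf 1_{\mathcal B}\,p(|g|)\,u_2|h|]\right),$$

where $u_1,u_2\ge0$ are measurable functions of $(|g|,|h|)$ with $u_1+u_2\le1$. This set is convex, and it is compact by weak-$*$ compactness. It is also closed under decreasing either coordinate toward zero. So a nonnegative point belongs to $\mathcal K$ as soon as it satisfies the support inequalities in nonnegative directions.

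In direction $(\cos\theta,\sin\theta)$, the support function is

$$\mathbb E\left[\mathbf 1_{\mathcal B}\,p(|g|)\max\{|g|\cos\theta,|h|\sin\theta\}\right]\ge(1+\epsilon)\nu(\tau\cos\theta+\sqrt2\sin\theta)-O(n^{-20}).$$

Let $v_0=\mathbb E[\mathbf 1_{\mathcal B}\,g^2]\le1$. Since $\omega^2<1+\epsilon$, the point $\omega v_0(\alpha,\beta)$ lies in $\mathcal K$ for large $n$. Take $u_1,u_2$ representing it, and set

$$\kappa_1=\mathbf 1_{\mathcal B}\left(\frac{p(|g|)\,u_1\operatorname{sgn}g}{\omega}-\alpha g\right),\qquad
\kappa_2=\mathbf 1_{\mathcal B}\left(\frac{p(|g|)\,u_2\operatorname{sgn}h}{\omega}-\beta h\right).$$

These functions have the parities required in Lemma 3, and $\mathbb E\,g\kappa=\mathbb E\,h\kappa=0$ by the choice of $u_1,u_2$. The remaining hypotheses follow from

$$|\kappa|\le1+(\alpha+\beta)R,\qquad\mathbb E\kappa^2\le2\bar p+2(\alpha^2+\beta^2),\qquad\mathbb E|g\kappa_1|+\mathbb E|h\kappa_2|\le2(\alpha+\beta).$$

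Our certificate is $Z_{ij}=\alpha g_{ij}+\beta h_{ij}+\kappa(\zeta_{ij})$. Typically all $\zeta_{ij}$ lie in $\mathcal B$, and then $|Z_{ij}|\le p_{ij}/\omega$. By (8) and Lemma 3, $\Phi(\omega W)\le C\ell^{-1/2}$ outside an event of probability $O(n^{-16})$.

We always have $\Phi(\omega W)\le q^{-1}\|\tau\sqrt nUV^*+\omega W\|_F$, and this bound has $L^2$ norm at most $Cn\ell^2$. Cauchy–Schwarz gives $\mathbb E\Phi(\omega W)\to0$. By (9), Lemma 1 and Markov's inequality, $\Phi(\Xi)\to0$ in probability. Proposition 1 completes the proof. ∎

## 4 Conclusion

For generic low-rank matrices, local coherence affects PCP through the averages in (5). Favorable placement makes the low-rank signal almost free to certify, but it leaves the cost of cancelling the error signs unchanged. This limits the gain to $\sqrt3$.

Our sufficiency result uses independent random singular vectors, random signs, the rank range (4) and the floor $q$. We have not optimized the logarithmic exponents. Removing the floor and finding exact thresholds for unequal leverage scores are not addressed here.

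# Supplementary Materials

## A Proofs of the Necessary Conditions

### A.1 Proof of Theorem 2

Let $E=\operatorname{sgn}(S)$. If $(L,S)$ is optimal, there is a matrix $F$ supported on $\Gamma$ with $\|F\|_\infty\le1$ and $\lambda(E+F)\in\partial\|L\|_*$. Thus

$$\|E+F\|\le\tau\sqrt n,\qquad\mathcal P_T(E+F)=\tau\sqrt n\,UV^*. \tag{10}$$

Our assumption on $\mathbf p$ gives $|\Gamma|=o_P(n^2)$.

**Part (a).** The empirical singular value distribution of $\Xi/\sqrt n$ converges to the quarter-circle law on $[0,2]$ [10]. So with high probability at least $cn$ singular values of $\Xi$ exceed $(2-\epsilon/2)\sqrt n$. Singular values are $1$-Lipschitz from the Frobenius norm to the Euclidean norm. Hence (10) with $\tau\le2-\epsilon$ forces $\|E+F-\Xi\|_F^2\ge cn^2$. But this quantity is at most $4|\Gamma|$.

**Part (b).** Let $\theta$ attain $\Psi_{\tau_0}$, and put $w_{ij}=w_\theta(\mu_{0ij},\mu_{1ij})$ and $\Lambda=\sum_{(i,j)\in\Gamma}w_{ij}$. Both coherences average to one, so $\operatorname{Var}\Lambda\le\sum w_{ij}^2\le n^2$. Therefore

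$$\Lambda\le(1-\epsilon)n^2\nu(\tau_0\cos\theta+\sqrt2\sin\theta)+O_P(n). \tag{11}$$

Note that $n=o(n^2\nu)$.

Let $\mathcal P_0$ project onto the orthogonal complement of $UV^*$ in $T$. Its rank is $d=2nr-r^2-1=(2-o(1))n^2\nu^2$. Put $\sigma_{ij}=\|\mathcal P_0(e_ie_j^*)\|_F$. Since $\sigma_{ij}^2\le2\nu^2\mu_{0ij}$,

$$\sigma_*:=\max_{ij}\sigma_{ij}\to0,\qquad \sigma_{ij}\sin\theta/\nu\le Cw_{ij}. \tag{12}$$

Pair (10) with the matrix

$$H=\frac{n\cos\theta}{\sqrt r}\,UV^*-\frac{\sin\theta}{\sqrt2\,\nu}\,\mathcal P_0\Xi\ \in T.$$

This gives

$$n^2\nu\,\tau\cos\theta\le\langle E,H\rangle+\|\mathcal P_\Gamma H\|_1. \tag{13}$$

We estimate the right side given $\Gamma$. The variable $\langle E,UV^*\rangle$ is centered, with variance at most $r$. The quadratic form $\langle E,\mathcal P_0\Xi\rangle$ has mean $d-\sum_\Gamma\sigma_{ij}^2$ and variance at most $2d$. By (12),

$$\langle E,H\rangle\le-\sqrt2\,n^2\nu\sin\theta+C\sigma_*\Lambda+o_P(n^2\nu). \tag{14}$$

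The $L^1$ Berry–Esseen theorem [11] bounds the Wasserstein-$1$ distance between a sign sum $\sum c_a\Xi_a$ and the centered normal law of equal variance by $C\sum|c_a|^3/\sum c_a^2\le C\max|c_a|$. The coefficients of $[\mathcal P_0\Xi]_{ij}$ are at most $\sigma_{ij}\sigma_*$ in absolute value. Since $w_\theta$ increases in its first argument, (12) gives $\mathbb E|H_{ij}|\le(1+C\sigma_*)w_{ij}$.

A convex $b$-Lipschitz function of independent signs has variance at most $4b^2$ [12]. The function $\Xi\mapsto\|\mathcal P_\Gamma H\|_1$ is convex, with Lipschitz constant at most $\sqrt{|\Gamma|}/\nu=o_P(n^2\nu)$. Hence

$$\|\mathcal P_\Gamma H\|_1\le(1+C\sigma_*)\Lambda+o_P(n^2\nu). \tag{15}$$

Combining (11) and (13)–(15) yields

$$\tau\cos\theta+\sqrt2\sin\theta\le(1-\epsilon+o_P(1))(\tau_0\cos\theta+\sqrt2\sin\theta).$$

The error term does not depend on $\tau$. With high probability the inequality is therefore false for all $\tau\ge\tau_0$.

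**Part (c).** We have $\Psi_{2-\epsilon}\le\Psi_2/(1-\epsilon/2)\le(1-\epsilon/2)\nu$. Parts (a) and (b) now cover all $\tau$. ∎

The theorem holds along every sequence satisfying its hypotheses, so it also applies conditionally on a random $L$.

### A.2 Proof of Theorem 1(b) and (c)

Let $2\le\tau\le\ell$ and $\psi_\tau(p)\le(1-\epsilon)\nu$. By (6), $\bar p^{\,2}\le C\ell\nu\to0$. Lemmas 1 and 2 show that the standing hypotheses of Theorem 2 typically hold.

Let $\theta$ attain $\psi_\tau(p)$. Apply Lemma 2 to $f=\mathbf 1_{\mathcal B}\,p(|g|)\,w_\theta(1,g^2)/(R+1)$. Since $\mu_{0ij}=1+o(1)$ uniformly, typically

$$\Psi_\tau(L,\mathbf p)\le(1+o(1))\psi_\tau(p)+C\ell/\sqrt n\le(1-\epsilon/2)\nu.$$

Parts (b) and (c) of Theorem 2 finish the proof. ∎

## B Proof of Theorem 3

By Theorem 1(a) and $\psi_\tau\ge(2/\tau)\psi_2$, success at $\tau=2+\epsilon/4$ follows from $\psi_2(p)\ge(1+\epsilon/2)\nu$.

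**Part (a).** Let $p(x)=1$ for $x>t$ and $p(x)=q$ otherwise, with $t$ chosen so that $\bar p=(1+\epsilon)\sqrt\pi\,\nu$. Then $t\to\infty$ and $m_p\ge t(\bar p-q)$. So (6) gives $\psi_2(p)=(1+\epsilon-o(1))\nu$.

For the converse, taking $\theta=\pi/2$ gives $\Psi_2\le\pi^{-1/2}n^{-2}\sum p_{ij}\sqrt{\mu_{0ij}}$. Apply Lemma 1 and Theorem 2(c).

**Part (b).** For a constant profile, the numerator of $\psi_\tau$ equals $\sqrt{2/\pi}\,\bar p$ for all $\theta$. The largest denominator is $\sqrt{\tau^2+2}$. Thus $\psi_2(p)=\bar p/\sqrt{3\pi}$, and Theorem 1 applies.

**Part (c).** Note that $\sqrt{\pi/8}\,p_*^2=2\nu$. If $\bar p\ge(1+\epsilon)p_*$, then (6) gives $1/\psi_2(p)\le(1+\epsilon)^{-2}\nu^{-1}+O(\nu^{-1/2})$, so PCP succeeds.

For failure, let $p(x)=1$ for $x<t$ and $p(x)=q$ otherwise, where $\mathbb P(|g|<t)=(1-\epsilon)p_*$. Since $t\to0$, we have $m_p\le(2+o(1))(1-\epsilon)^2\nu+q$. Hence $\psi_2(p)\le m_p/2\le(1-\epsilon)\nu$ for large $n$, and Theorem 1(c) applies. ∎

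## C Proofs of Key Properties

We use the matrix Freedman inequality [13, Corollary 1.3]. Let $X_k$ be martingale differences of size at most $n\times n$ with $\|X_k\|\le b$. If both $\sum\mathbb E_{k-1}X_kX_k^*$ and $\sum\mathbb E_{k-1}X_k^*X_k$ have norm at most $s^2$, then

$$\mathbb P\left(\Big\|\sum_kX_k\Big\|\ge t\right)\le2n\exp\left(-\frac{t^2/2}{s^2+bt/3}\right). \tag{16}$$

So the norm is $O(s\sqrt\ell+b\ell)$, both typically and in expectation.

We also use an elementary Gaussian estimate. In dimension at most four, a centered Gaussian law with covariance $\mathrm{Id}+O(\eta)$ has density $\varphi=(1+O(\eta))e^\chi$ with respect to the standard law. Here the prefactor is constant and $\chi$ is a quadratic form with coefficients $O(\eta)$. Since $\eta R^2\to0$, on the cube of radius $R$ we have $\|\nabla\chi\|\le C\sqrt\eta$ and $\|\nabla^2\chi\|\le C\eta$. Hence, on that cube,

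$$\varphi=1+o(1),\qquad\|\nabla^k\varphi\|\le C\eta^{k/2}\quad(1\le k\le6). \tag{17}$$

### C.1 Proof of Lemma 1

Put $m=n-|I|$ and $K_I=m^{-1}\sum_{k\notin I}x_kx_k^*$. Since $\sum_kx_kx_k^*=n\,\mathrm{Id}$, the matrix $K_I$ is $\mathcal F_I$-measurable and has norm at most $n/m\le3$. Let $Q_I$ have covariance $K_I\oplus\mathrm{Id}$.

By rotation invariance of the remaining rows, $x_i$ has the conditional law of $K_I^{1/2}s$, where $s$ consists of the first $r$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. This gives symmetry. It also gives (b), by the subgaussian tail of a spherical coordinate.

As in [14], the density of $s$ with respect to the standard Gaussian law is

$$\left(\frac2m\right)^{r/2}\frac{\Gamma(m/2)}{\Gamma((m-r)/2)}\left(1-\frac{\|s\|^2}m\right)_+^{(m-r-2)/2}e^{\|s\|^2/2},$$

where $\Gamma(\cdot)$ is the gamma function. Its maximum occurs at $\|s\|^2=r+2$. By Stirling's formula, the maximum is $\sqrt{m/(m-r)}\,(1+O(1/m))$. This proves (a).

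The squared norm of $k\ge\ell$ coordinates of a uniform unit vector in $\mathbb R^n$ is typically $(k/n)(1+O(\sqrt{\ell/k}))$. Together with (b) for singletons $I$, and its analogue for $V$, this gives the claims about $\mu_{0ij}$, $UU^*$ and $VV^*$. Gaussian tail bounds then show that the Gram matrix of the $2n$ vectors $y_j/\sqrt r$, $b_j/\sqrt r$ is entrywise within $C\sqrt{\ell/r}$ of the identity.

For a unit vector $e$ independent of $U$, the vector $Ue$ is uniform on the sphere. So typically

$$e^*K_Ie=\frac nm\sum_{k\notin I}(Ue)_k^2=1+O(\sqrt{\ell/n}).$$

By polarization, the Gram estimate also holds in the inner product defined by $K_I$. This proves (c). Finally, (a) and (c) with $I=\emptyset$, and the Gaussian tail bound, give $\zeta_{ij}\in\mathcal B$. ∎

### C.2 Proof of Lemma 2

Fix $j$ and split the rows into two halves. Within one half, reveal the $\xi_i$ in order, and let $I_i$ be the set of earlier indices. If $I_i$ is regular, Lemma 1(a) and (17) give

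$$\mathbb E[f(\zeta_{ij})\mid\mathcal F_{I_i}]\le(1+o(1))\,\mathbb Ef(g,h).$$

Typically all these sets are regular. Azuma's inequality bounds the sum of the martingale differences by $C\sqrt{n\ell}$. Adding the two halves bounds the column sums, and transposition bounds the row sums. ∎

### C.3 Proof of Lemma 3

Separating the linear part of a kernel from its remainder is familiar from random kernel matrices [15]. Here the parities allow us to use the weighted moments of $\kappa_1$ and $\kappa_2$. These can be much smaller than $\mathbb E|\kappa|$, which is essential for the worst profile. Put $\gamma=3\ell\nu$.

**Step 1: Gaussian moments.** For smooth $f$,

$$|\mathbb E\,\kappa(g,h)f(g,h)|\le C\gamma R^2\sup_{\mathcal B}\|\nabla^3f\|. \tag{18}$$

Indeed, $\kappa$ is odd and orthogonal to $g$ and $h$, so it annihilates polynomials of degree at most two. We may therefore replace $f$ by the remainder $f_1$ of its second-order Taylor expansion at zero. On $\mathcal B$, $\|\nabla f_1\|\le CR^2\sup_{\mathcal B}\|\nabla^3f\|$. Moreover,

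$$|\mathbb E\kappa_1f_1|=\tfrac12\left|\mathbb E\,\kappa_1\,(f_1(g,h)-f_1(-g,h))\right|\le\mathbb E|g\kappa_1|\,\sup_{\mathcal B}\|\nabla f_1\|.$$

The same argument in $h$ handles $\kappa_2$ and proves (18).

Let $I$ be regular, and write $\mathbb E_Q$ for expectation under $\xi_i\sim Q_I$. For $j\ne k$,

$$\mathbb E_QN_{ij}^2\le C\ell^{-6},\qquad\|\mathbb E_QN_{ij}\zeta_{ij}\|\le C\gamma R^2\eta,\qquad|\mathbb E_QN_{ij}N_{ik}|\le C\gamma^2R^4\eta^3. \tag{19}$$

The first bound follows from (17). For the second, apply (18) to $g\varphi$ and $h\varphi$, whose third derivatives are $O(\eta+R\eta^{3/2})=O(\eta)$. For the third, apply (18) successively in $\zeta_{ij}$ and $\zeta_{ik}$ to their joint density ratio, whose sixth derivatives are $O(\eta^3)$. By (4), the third bound is at most $C\ell^{11/2}/(n\sqrt r)\le C\ell^{-6}/n$.

**Step 2: spectral norm.** Let $N_i$ be row $i$ of $N$, written as a column vector. Reveal one half of the rows as in C.2, and set

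$$X_i=e_iN_i^*\ \mathbf 1\{I_i\text{ regular}\}\ \mathbf 1\{\|N_i\|^2\le6n\ell^{-6}\}.$$

These are martingale differences, because $\xi_i$ is conditionally symmetric and $N_i$ is odd in $\xi_i$. For regular $I_i$, Lemma 1(a) gives

$$\mathbb E[N_iN_i^*\mid\mathcal F_{I_i}]\preceq2\,\mathbb E_QN_iN_i^*.$$

By (19) and the row-sum bound, the right side has norm at most $C\ell^{-6}$ and trace at most $Cn\ell^{-6}$. So (16) applies with $s,b\le C\sqrt n\,\ell^{-3}$. Typically all the indicators equal one, by Lemma 1 and by Lemma 2 applied to $\kappa^2/4$. Adding the halves gives

$$\|N\|\le C\sqrt n\,\ell^{-2}. \tag{20}$$

**Step 3: projected columns.** For fixed $j$ and $|J|\le\lceil n/2\rceil$, we show that typically

$$\Big\|\sum_{k\in J}x_kN_{kj}\Big\|\le Cn\nu\ell^{-2}. \tag{21}$$

Reveal the rows of $J$ in order, and suppose that the earlier indices form a regular set. Let $e$ be a unit vector. Under $Q$, Gaussian regression writes $\langle e,x_k\rangle$ as $\langle z,\zeta_{kj}\rangle$, with $\|z\|\le C$, plus an independent centered variable of variance at most $3$. By (19),

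$$|\mathbb E_Q\langle e,x_k\rangle N_{kj}|\le C\gamma R^2\eta,\qquad\mathbb E_Q\langle e,x_k\rangle^2N_{kj}^2\le CR^2\ell^{-6}\le C\ell^{-5}.$$

The true conditional density $\varrho\le1+C\nu^2$ satisfies $\mathbb E_Q(\varrho-1)^2\le C\nu^2$. By Cauchy–Schwarz and (4), the true conditional mean of $x_kN_{kj}$ has norm at most $C\nu\ell^{-5/2}$. Its conditional expected squared norm is at most $Cr\ell^{-5}$, and always $\|x_kN_{kj}\|\le2\sqrt n$.

Apply (16) to the centered terms multiplied by the regularity indicators. The sum in (21) is then typically at most

$$C\left(n\nu\ell^{-5/2}+\sqrt{nr}\,\ell^{-2}+\sqrt n\,\ell\right)\le Cn\nu\ell^{-2}.$$

**Step 4: entries of $\mathcal P_TN$.** Fix $i,j$ and split $[n]\setminus\{i\}$ into halves $J_1,J_2$. For $v=e_j$ or $v=VV^*e_j$,

$$e_i^*UU^*Nv=\frac{\|x_i\|^2}{n}(Nv)_i+\frac{\langle x_i,z_1\rangle+\langle x_i,z_2\rangle}{n},\qquad z_t=\sum_{k\in J_t}x_k(Nv)_k.$$

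Each $z_t$ is $\mathcal F_{J_t}$-measurable and typically has norm at most $Cn\nu\ell^{-2}$. For $v=e_j$ this is (21). For $v=VV^*e_j$ it follows from $\|z_t\|\le\sqrt n\|N\|\|v\|$, (20) and $\|v\|\le C\nu$. Lemma 1(b) now gives

$$|e_i^*UU^*Nv|\le C\nu^2|(Nv)_i|+C\nu\ell^{-3/2}.$$

Taking $v=e_j$ bounds $\|UU^*N\|_\infty$ by $C\nu\ell^{-3/2}$. Transposition gives the same bound for $NVV^*$. Taking $v=VV^*e_j$ then gives it for $UU^*NVV^*$. Thus $\|\mathcal P_TN\|_\infty/q\le C\ell^{-1/2}$, which with (20) proves the lemma. ∎

### C.4 Proof of Lemma 4

Condition on $L$ satisfying the coherence bounds of Lemma 1, and such that all row and column sums of $\mathbf p$ are at most $Cn\ell^{-6}$. By Lemmas 1 and 2, this event has probability tending to one.

The entries of $D=\mathcal P_\Gamma\Xi$ are independent, centered and bounded by one, with variances $p_{ij}$. So (16) gives $\mathbb E\|D\|\le C\sqrt n\,\ell^{-5/2}$.

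Each entry of $UU^*D$, $DVV^*$ and $UU^*DVV^*$ is a sum of independent centered terms bounded by $C\nu^2$. Its variance is at most

$$C\nu^4+Cn\ell^{-6}\cdot r\ell/n^2\le C\nu^2\ell^{-5}.$$

Bernstein's inequality and a union bound give $\mathbb E\|\mathcal P_TD\|_\infty\le C\nu\ell^{-2}$. Hence $\mathbb E\mathcal N(D)\le C/\ell$.

It remains to bound an empirical process; a related process on $T$ is studied in [16]. Symmetrization, the contraction principle for $t\mapsto|t|$ [12], and (7) give

$$\mathbb E\sup_{\|H\|_\diamond\le1}\left(\|\mathbf p\circ H\|_1-\|\mathcal P_\Gamma H\|_1\right)\le2\,\mathbb E\sup_{\|H\|_\diamond\le1}\sum_{ij}D_{ij}|H_{ij}|\le2\,\mathbb E\sup_{\|H\|_\diamond\le1}\langle D,H\rangle\le2\,\mathbb E\mathcal N(D).$$

The supremum is nonnegative, so Markov's inequality proves both claims. ∎

### C.5 Proof of Lemma 5

We use Gaussian interpolation with a Stein kernel, following an idea from [17]. Let $Y=\Xi+\sqrt{\omega^2-1}\,G'$, with $G'$ an independent standard Gaussian vector. By Jensen's inequality, $\mathbb Ef(\Xi)\le\mathbb Ef(Y)$.

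Let $\phi$ be the density of one coordinate of $Y$, and put $k(y)=\phi(y)^{-1}\int_y^\infty t\phi(t)\,dt$. This function is continuous and tends to $\omega^2-1$ as $|y|\to\infty$, so it is bounded by some $C_\omega$. Integration by parts gives $\mathbb E\,Y_au(Y_a)=\mathbb E\,k(Y_a)u'(Y_a)$ for smooth Lipschitz $u$. In particular, $\mathbb Ek(Y_a)=\omega^2$.

After convolving with an arbitrarily narrow Gaussian, we may assume that $f$ is smooth with bounded derivatives. For $Y_t=\sqrt t\,Y+\omega\sqrt{1-t}\,G$, integration by parts yields

$$\frac d{dt}\mathbb Ef(Y_t)=\frac12\sum_a\mathbb E\left[(k(Y_a)-\omega^2)\,\partial_a^2f(Y_t)\right].$$

Since $f(x)=f(\mathcal Px)$, we have $\mathcal P\nabla^2f=\nabla^2f$. Thus, given $Y$,

$$\mathbb E_G\left[(\mathcal PG)_a\,\partial_af(Y_t)\right]=\omega\sqrt{1-t}\ \mathbb E_G\,\partial_a^2f(Y_t).$$

Put $z_a=(k(Y_a)-\omega^2)(\mathcal PG)_a$. The Lipschitz assumption gives

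$$\frac d{dt}\mathbb Ef(Y_t)=\frac{\mathbb E\langle\nabla f(Y_t),z\rangle}{2\omega\sqrt{1-t}}\le\frac{\mathbb E\|\mathcal Pz\|_\infty}{2\sqrt{1-t}}.$$

Given $G$, each coordinate of $\mathcal Pz$ is a linear combination of the independent, bounded, centered variables $k(Y_a)-\omega^2$. Its coefficient vector has norm at most $\sigma\|\mathcal PG\|_\infty$. Applying the subgaussian maximal inequality twice,

$$\mathbb E\|\mathcal Pz\|_\infty\le C_\omega\sigma\sqrt{\log(2d)}\ \mathbb E\|\mathcal PG\|_\infty\le C_\omega\sigma^2\log(2d).$$

Integrating over $t\in(0,1)$ completes the proof. ∎
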